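\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathop{\mathbb E}}
\newcommand{\T}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm e}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{Optimal Feature Maps for Convex Bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well one feature map, fixed in advance, can make every convex body linearly separable. The task is to separate a convex body in the unit ball of $\R^d$ from the points at distance at least $\eps$ from it. For fixed $d$, the best margin that any kernel can guarantee is $\Theta(\eps^{(d-1)/2})$ for $2\le d\le5$ and $\Theta(\eps^{(d-2)/2})$ for $d\ge7$. For $d=6$ it is $\eps^2$ up to a logarithm. These margins are attained by an explicit map with $O(\log(1/\eps))$ non-zero coordinates, built from barycentric coordinates in nested simplices. The Gaussian kernel misses them by a polynomial factor at every bandwidth. We also show that the least possible number of features is $\Theta(\eps^{-(d-1)/2})$, which matches the VC dimension of the problem.
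\end{abstract}

\section{Introduction}

A feature map reduces a non-linear classification problem to a linear one, and the reduction is judged by two quantities: (1) the number of features, which governs the cost of learning by linear programming, and (2) the margin, which governs the guarantees of SVM and the Perceptron. Both can be estimated for particular maps. It is harder to say what the \emph{best} map achieves on a given class of shapes.

Convex bodies are a natural class on which to ask this. \citet{GKKNP} proposed the nested barycentric coordinate system, a sparse explicit feature map, and proved that a single data-independent instance of it approximates every convex body by a linear classifier. Their bound on the number of features is $(d+1)^s$ with $s=2^{O(d)}\ln^2(1/\eps)$. Their generalization bounds are in terms of the margin, which the approximation theorem does not control, and their comparison with standard kernels is empirical. This leaves three questions. How large a margin is possible? How few features? And can a sparse barycentric map compete with every kernel?

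\paragraph{Our contribution.}
We answer these questions in every fixed dimension $d\ge2$. Suppose that a convex body in the unit ball must be separated from the points at distance at least $\eps$ from it. Let $\gamma^*_d(\eps)$ be the best margin that one feature map can guarantee for all bodies, and let $N^*_d(\eps)$ be the least number of features that suffices. We prove that
\begin{equation}\label{eq:main}
\gamma^*_d(\eps)=\Theta\bigl(\eps^{\kappa_d/2}\bigr),\quad
\kappa_d=\begin{cases}d-1,& d\le5,\\ d-2,& d\ge6,\end{cases}
\qquad\text{and}\qquad
N^*_d(\eps)=\Theta\bigl(\eps^{-(d-1)/2}\bigr).
\end{equation}
The one exception is the margin for $d=6$, where our bounds differ by a factor $\log(1/\eps)$.

The margin is attained by a multilevel version of the barycentric system (Section~\ref{sec:emb} and Theorem~\ref{thm:upper}). No kernel does better, even on bodies cut out by two halfspaces (Theorem~\ref{thm:lower}). The number of features is attained by Gaussian bumps centered \emph{outside} the domain (Theorem~\ref{thm:dim}), and it has the order of the VC dimension. Thus linearizing convex bodies loses nothing in dimension, while the margin parameter $1/\gamma^2$ must be nearly the square of the VC dimension when $d$ is large. We also prove this gap in a form that is uniform in $d$. Finally, we derive a linear-time learner, and show that the Gaussian kernel has polynomially smaller margin than the barycentric map however its bandwidth is tuned (Section~\ref{sec:learning}).

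\subsection{Related Work}

\paragraph{Margin and dimension complexity.}
Limits on embeddings into halfspaces were studied by \citet{BES} and \citet{LMSS}, and the two measures can be far apart \citep{HHL}. We know of no earlier determination of either for convex bodies. Standard arguments give $\gamma_d^*=\Omega(\eps^{(d-1)/2})$ from a quadtree, and $\gamma_d^*=O(\eps^{(d-1)/4})$ and $N_d^*=\Omega(\eps^{-(d-1)/2})$ from a shattered set. The Chebyshev construction of \citet{KS}, applied to the approximating polytope of \citet{Dudley}, gives $N^*_d=\tilde O(\eps^{-d/2})$. Our Theorem~\ref{thm:dim} uses Dudley's net on an enclosing sphere, but places a radial feature at each net point in place of a supporting halfspace.

\paragraph{Intersections of halfspaces.}
Polytopes with a margin have been learned through polynomial features \citep{KS} and by other means \citep{GKKN,PV}, with the emphasis on large $d$. That low-degree polynomials cannot represent a quadrant goes back to \citet{MP}. We use the sharp form due to \citet{Sherstov}.

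\paragraph{Symmetrization.}
\citet{DLS} proved lower bounds against arbitrary kernels, for halfspaces with noise, by averaging over rotations. The work closest to our Theorem~\ref{thm:lower} is that of \citet{BJ}. They combine such averaging with the quadrant obstruction to show that two halfspaces require $2^{\Omega(d)}$ features at gap $2^{-\Theta(d)}$. Our wedge example rests on the same two ingredients. We average over all rigid motions and apply Plancherel's theorem, as in the discrepancy method of \citet{Beck}. This yields the exact power of $\eps$, and it also applies to slabs and to bodies with many facets.

\paragraph{Multilevel decompositions.}
The idea of using barycentric coordinates in nested simplices as features is from \citet{GKKNP}. We use the subdivision of \citet{Freudenthal}, and keep all levels, as in hierarchical bases \citep{Yserentant} and the pyramid match kernel \citep{GD}. Fitting a boundary by linear pieces on dyadic cells is the idea of wedgelets \citep{Donoho}. Our task is to control the \emph{norm} of the coefficients for bodies that may be arbitrarily thin and non-smooth.

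\section{The multilevel barycentric coordinate system}\label{sec:emb}

We first define the two quantities of interest (Section~\ref{sec:defs}). We then construct the embedding (Section~\ref{sec:bary}) and describe the functions that its weights represent (Section~\ref{sec:weights}).

\subsection{Margin and dimension}\label{sec:defs}

Throughout, $d\ge2$, $0<\eps\le1/2$, and $B$ is the closed unit ball of $\R^d$. The symbols $\lesssim$, $O$ and $\Theta$ hide factors depending only on $d$. A \emph{convex body} is a compact convex set $P\subseteq B$ with non-empty interior. A point $x\in B$ is \emph{positive} if $x\in P$, and \emph{negative} if $\dist(x,P)\ge\eps$. Such points are \emph{labeled}, with $y=1$ and $y=-1$ respectively. Nothing is required of the other points.

\begin{definition}
A \emph{feature map} is any function $\phi$ from $B$ into the unit ball of a real Hilbert space. It may depend on $d$ and $\eps$, but not on $P$. The \emph{margin} $\gamma(\phi,P)$ is the supremum of those $\gamma$ for which some $\|w\|\le1$ and $b\in\R$ satisfy $y(w\cdot\phi(x)+b)\ge\gamma$ at all labeled points. We set
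\[
\gamma^*_d(\eps)=\sup_\phi\inf_P\gamma(\phi,P).
\]
Further, $N^*_d(\eps)$ is the least $N$ for which there is a feature map into $\R^N$ such that, for every $P$, some $w,b$ satisfy $y(w\cdot\phi(x)+b)>0$ at all labeled points.
\end{definition}

Every positive semidefinite kernel with diagonal at most $1$ comes from a feature map. No continuity or symmetry is assumed.

\subsection{Multilevel barycentric embedding}\label{sec:bary}

The system of \citet{GKKNP} splits a simplex at an interior point. A facet is then never subdivided, and every classifier is affine on it. Hence a small body centered on a facet cannot be separated from the vertices of that facet. Their notion of approximation tolerates this and ours does not, so we use a subdivision that also cuts facets.

For $j\ge0$, the hyperplanes $x_a\in2^{-j}\mathbb Z$ and $x_a-x_{a'}\in2^{-j}\mathbb Z$, $a\ne a'$, cut $[-1,1]^d$ into closed simplices of volume $2^{-jd}/d!$ and diameter
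\[
h_j=\sqrt d\,2^{-j}.
\]
Call this collection $\T_j$. Each simplex is the union of $2^d$ children at the next level. We write $T^-$ for the parent of $T$, $c_T$ for its barycenter, and $\|f\|_T=\max_T|f|$. Let $L$ be the least integer with $h_L\le\eps/16$. We use only the levels $0\le j\le L$, so always $h_j>\eps/32$. The levels receive the weights
\[
\omega_j=\begin{cases}h_j^{(1-d)/2},& d\le5,\\ \eps^{-2}h_j^{3-d/2},& d\ge6,\end{cases}
\qquad \Lambda=\sum_{j=0}^L\omega_j .
\]
Summing gives
\begin{equation}\label{eq:Lambda}
\Lambda\lesssim\eps^{-\kappa_d/2}\quad(d\ne6),\qquad \Lambda\lesssim\eps^{-2}\log(1/\eps)\quad(d=6).
\end{equation}

Given $x\in B$, choose $T_L(x)\in\T_L$ containing $x$, with ties broken by a fixed rule, and let $T_j(x)$ be its ancestor at level $j$. The embedding $\Phi(x)$ has a coordinate for each simplex $T\in\T_j$, $0\le j\le L$, and each ordered pair $(a,a')$ of its vertices:
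\[
\Phi(x)_{T,a,a'}=\begin{cases}\sqrt{\omega_j/\Lambda}\;\alpha_a(x)\alpha_{a'}(x),& T=T_j(x),\\ 0,&\text{otherwise.}\end{cases}
\]
Here $\alpha_0(x),\dots,\alpha_d(x)$ are the barycentric coordinates of $x$ in $T$. They are non-negative and sum to $1$, so $\|\Phi(x)\|\le1$. At most $(d+1)^2(L+1)$ coordinates are non-zero. They are found by rounding $2^jx$ and sorting its fractional parts, in $O(\log(1/\eps))$ arithmetic operations in all.

\subsection{Weights and piecewise quadratic functions}\label{sec:weights}

Weights on a simplex encode a quadratic correction to the function inherited from its parent.

\begin{lemma}\label{lem:weights}
Assign to each simplex $T$ a polynomial $p_T$ of degree at most $2$, and let
\[
E_j=\sum_{T\in\T_j}\|p_T-p_{T^-}\|_T^2,
\]
where $p_{T^-}=0$ at level $0$. If $E_j\lesssim\omega_j^2$ for all $j\le L$, then there is a vector $w$ with $\|w\|\lesssim\Lambda$ such that $w\cdot\Phi(x)=p_{T_L(x)}(x)$ for all $x\in B$.
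\end{lemma}

\begin{proof}
Let $T\in\T_j$ have vertices $q_0,\dots,q_d$, and put $p=p_T-p_{T^-}$. Since $\sum_a\alpha_a=1$, we can write $p=\sum_{a,a'}c_{aa'}\alpha_a\alpha_{a'}$ with symmetric coefficients. Evaluating at vertices and midpoints gives
\[
c_{aa'}=2p\Bigl(\frac{q_a+q_{a'}}2\Bigr)-\frac{p(q_a)+p(q_{a'})}2,
\]
so $|c_{aa'}|\le3\|p\|_T$. Set $w_{T,a,a'}=c_{aa'}\sqrt{\Lambda/\omega_j}$. The sum $w\cdot\Phi(x)$ telescopes to $p_{T_L(x)}(x)$, and $\|w\|^2\lesssim\Lambda\sum_jE_j/\omega_j\lesssim\Lambda^2$.
\end{proof}

\section{Separating a convex body}\label{sec:upper}

We now show that $\Phi$ attains the margin announced in \eqref{eq:main}.

\begin{theorem}\label{thm:upper}
For every convex body $P$ there is a vector $w$ with $\|w\|\lesssim\Lambda$ such that $y\,w\cdot\Phi(x)\ge1$ at all labeled points. Hence $\gamma(\Phi,P)\gtrsim\eps^{\kappa_d/2}$ for $d\ne6$, and $\gamma(\Phi,P)\gtrsim\eps^2/\log(1/\eps)$ for $d=6$.
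\end{theorem}

\paragraph{Proof.}
By Lemma~\ref{lem:weights} and \eqref{eq:Lambda}, it suffices to choose polynomials with $E_j\lesssim\omega_j^2$ and
\begin{equation}\label{eq:sign}
y\,p_T(x)\ge1\qquad\text{for every $T\in\T_L$ and every labeled $x\in T$.}
\end{equation}

For $d\le5$ the usual quadtree argument works. Let $p_T=1$ if $T$ meets $P$, and $p_T=-1$ otherwise. Then \eqref{eq:sign} holds because $h_L<\eps$. If $j\ge1$ and $p_T\ne p_{T^-}$, then $T$ lies within distance $2h_j$ of $\partial P$. That neighborhood has volume $O(h_j)$, by convexity, so $E_j\lesssim h_j^{1-d}=\omega_j^2$. Also $E_0=O(1)$.

From now on $d\ge6$, and the goal is $E_j\lesssim\eps^{-4}h_j^{6-d}$. We will show that all but $O(h_j^{2-d})$ simplices at level $j$ see $P$ as the region between two graphs. There we use the product of the vertical distances to the graphs, divided by the local thickness of $P$. The first lemma approximates one such distance, with an accuracy that is allowed to deteriorate away from the graph.

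\begin{lemma}\label{lem:graph}
Let $v$ be a unit vector, and let $A:\R^d\to\R$ be concave and $2$-Lipschitz, with $A(x+tv)=A(x)-t$ for all $x,t$. There are affine functions $A_T$, $T\in\T_j$, $j\ge0$, such that:
\begin{enumerate}
\item[(i)] $|A_T-A|\le\max\{4h_j,|A|/2\}$ at every point of $T$;
\item[(ii)] if $j\ge1$ and $A_T\ne A_{T^-}$, then $\|A\|_T\le18h_j$;
\item[(iii)] $\sum_{T\in\T_j}\|A_T-A_{T^-}\|_T^2\lesssim h_j^{4-d}$ for $j\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take an orthonormal basis $v_1,\dots,v_d$ with $v_d=v$. At level $j$ put $\rho=\sqrt d\,h_j$ and
\[
D_j(x)=\sum_{a=1}^d\bigl(2A(x)-A(x+\rho v_a)-A(x-\rho v_a)\bigr)\ge0 .
\]
For $T\in\T_j$, let $x_T$ minimize $D_j$ on $T$, and let $\ell_T\ge A$ be an affine function that equals $A$ at $x_T$. It is $2$-Lipschitz. The function $\ell_T-A$ is convex and non-negative, and its values at the points $x_T\pm\rho v_a$ sum to $D_j(x_T)$. The convex hull of these points contains the ball of radius $h_j$ about $x_T$, and hence contains $T$. Therefore
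\begin{equation}\label{eq:beta}
\beta_T:=\|\ell_T-A\|_T\le\min\bigl\{4h_j,\ \min_TD_j\bigr\}.
\end{equation}

Call $T$ \emph{near} if $j=0$ or $\min_T|A|\le16h_j$. The parent of a near simplex is near. Set $A_T=\ell_T$ if $T$ is near, and $A_T=A_{T^-}$ otherwise. Then (ii) holds, and so does (i) for near simplices. If $T$ is not near, let $R\in\T_i$ be its highest ancestor that is not near, possibly $T$ itself. Then $A_T=\ell_{R^-}$, and on $R$ we have $|A_T-A|\le8h_i\le|A|/2$. This proves (i).

For (iii) we claim that
\begin{equation}\label{eq:betasum}
\sum_{T\in\T_j\text{ near}}\beta_T\lesssim h_j^{3-d}.
\end{equation}
This is clear for $j=0$. For $j\ge1$ the near simplices lie in $\{|A|\le18h_j\}$. Each line parallel to $v$ meets this set in a segment of length $36h_j$, and $D_j$ is constant on the line. So by \eqref{eq:beta} the sum is at most $O(h_j^{1-d})$ times the integral of $D_j$ over $[-\sqrt d,\sqrt d]^{d-1}$, in the coordinates $v_1,\dots,v_{d-1}$. The term $a=d$ of $D_j$ vanishes. Integrate each other term first in its own direction. If $g:\R\to\R$ is $2$-Lipschitz and $\Delta(s)=g(s+\rho)-g(s)$, then
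\[
\int_{-t}^t\bigl(2g(s)-g(s+\rho)-g(s-\rho)\bigr)ds=\int_{-t-\rho}^{-t}\Delta-\int_{t-\rho}^{t}\Delta\le4\rho^2 .
\]
Thus the integral of $D_j$ is $O(h_j^2)$, which proves \eqref{eq:betasum}. Only near simplices contribute to (iii), each at most $(\beta_T+\beta_{T^-})^2\le12h_j(\beta_T+\beta_{T^-})$. Now apply \eqref{eq:betasum} at levels $j$ and $j-1$.
\end{proof}

Next we identify the exceptional simplices. Let $H(u)=\max_{x\in P}u\cdot x$ be the support function of $P$. A unit vector $u$ is \emph{active} at $T\in\T_j$ if $H(u)-u\cdot c_T\le3h_j$. We call $T$ a \emph{corner} if it meets $P$ and has active vectors $u,u'$ with $|u\cdot u'|\le3/4$. Two opposite active vectors do not make a corner.

\begin{lemma}\label{lem:corner}
The parent of a corner is a corner, and $\T_j$ contains $O(h_j^{2-d})$ corners.
\end{lemma}

\begin{proof}
A vector active at $T$ is active at $T^-$, since $3h_j+h_{j-1}\le3h_{j-1}$. This gives the first claim.

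Write $h=h_j$, and choose a pair $u_T,u_T'$ as in the definition for each corner $T\in\T_j$. Partition the unit sphere into $O(1)$ sets of diameter at most $1/6$, and classify the corners by the sets that contain $u_T$ and $u'_T$. It suffices to count one class. Let $u,u'$ be the pair of one of its members.

Take $T,R$ in the class and put $z=c_R-c_T$. Since $R$ meets $P$,
\[
u_T\cdot c_R\le H(u_T)+h\le u_T\cdot c_T+4h,
\]
and so $u\cdot z\le4h+|z|/6$. Exchanging $T$ and $R$ gives the same bound on $|u\cdot z|$, and likewise on $|u'\cdot z|$. Let $\Pi$ be the orthogonal projection onto the span of $u,u'$. Their Gram matrix has eigenvalues at least $1/4$, so $|\Pi z|\le\sqrt8\,(4h+|z|/6)\le12h+|z|/2$. Consequently
\[
|z|\le24h+2|z-\Pi z| .
\]
The points $c_T-\Pi c_T$ lie in a $(d-2)$-dimensional ball of radius $\sqrt d$, which is covered by $O(h^{2-d})$ sets of diameter $h$. Corners that fall in the same set have barycenters within $26h$ of each other, so by volume there are $O(1)$ of them.
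\end{proof}

\paragraph{Choice of the polynomials.}
Fix a set $V=-V$ of $O(1)$ unit vectors that comes within $1/4$ of every unit vector. For $v\in V$ let
\[
A^v(x)=\frac\eps2+\min\bigl\{H(u)-u\cdot x:\ u\cdot v=1,\ |u|\le2\bigr\}.
\]
This function satisfies the hypotheses of Lemma~\ref{lem:graph}, and $A^v\ge\eps/2$ on $P$. Fix approximations $A^v_T$ as in that lemma, once for each $v$.

Set $p_T=1$ for every corner $T$. A \emph{root} is a non-corner that is at level $0$ or whose parent is a corner. By Lemma~\ref{lem:corner}, level $j$ has $O(h_j^{2-d})$ roots, and every non-corner lies in the subtree of exactly one root. If a root $Q$ does not meet $\partial P$, set $p_T=1$ throughout its subtree when $Q\subseteq P$, and $p_T=-1$ otherwise. Condition \eqref{eq:sign} holds in these cases. It also holds for corners at level $L$, which contain no negative point.

Now let the root $Q\in\T_i$ contain a point $x_0\in\partial P$. An outer unit normal $u_0$ at $x_0$ is active at $Q$. Choose $v\in V$ with $|v-u_0|\le1/4$. Since $Q$ meets $P$ and is not a corner,
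\begin{equation}\label{eq:active}
|u\cdot v|>1/2\qquad\text{for every $u$ active at $Q$.}
\end{equation}
Write $A=A^v$, $\bar A=A^{-v}$, $W=A+\bar A$ and $\tau=W(c_Q)$. For every $T$ in the subtree of $Q$, set
\[
p_T=\frac{32}{\eps\tau}\,A_T\bar A_T .
\]

The number $\tau$ is the local thickness of $P$, increased by $\eps$. We claim that
\begin{equation}\label{eq:thick}
\tau\ge\eps\qquad\text{and}\qquad \tau/2\le W\le2\tau\ \text{ on $Q$.}
\end{equation}
The function $W$ is concave and constant in direction $v$, so $W\ge\eps$ on $P+\R v$. This cylinder is defined by the inequalities $u\cdot x\le H(u)$ for unit vectors $u\perp v$. By \eqref{eq:active} none of these is active, so the cylinder contains the ball of radius $3h_i$ about $c_Q$. In particular $\tau\ge\eps$. For $x\in Q$, both $2x-c_Q$ and $2c_Q-x$ lie in this ball. Concavity then gives $W(x)\ge\tau/2$ and $\tau\ge W(x)/2$, which proves \eqref{eq:thick}.

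\paragraph{Correctness of the signs.}
If $x\in Q$ is positive, then $A(x)$ and $\bar A(x)$ are both at least $\eps/2$, and by \eqref{eq:thick} one of them is at least $\tau/4$.

If $x\in Q$ is negative, some unit vector $u$ has $H(u)-u\cdot x\le-\eps$. This vector is active. By \eqref{eq:active}, $u/|u\cdot v|$ is admissible in the definition of $A$ or of $\bar A$. So one of $A(x),\bar A(x)$ is at most $-\eps/2$, and the other is at least $W(x)+\eps/2\ge(\tau+\eps)/2$.

In both cases $yA(x)\bar A(x)\ge\eps\tau/8$ and $|A(x)|,|\bar A(x)|\ge\eps/2$. Let $T\in\T_L$ be in the subtree of $Q$, with $x\in T$. Since $4h_L\le\eps/4$, Lemma~\ref{lem:graph}(i) gives $A_T(x)/A(x)\ge1/2$ and $\bar A_T(x)/\bar A(x)\ge1/2$. Hence \eqref{eq:sign} holds.

\paragraph{Size of the corrections.}
Corners contribute $O(1)$ to $E_0$ and nothing at later levels.

Consider a root $Q\in\T_j$ that meets $\partial P$. The vector $u_0/(u_0\cdot v)$ shows that $A(x_0)=\eps/2$, so $\|A\|_Q\lesssim h_j$. By \eqref{eq:thick}, $\|\bar A\|_Q\lesssim h_j+\tau$. By Lemma~\ref{lem:graph}(i) the same bounds hold for $A_Q$ and $\bar A_Q$. Since $\tau\ge\eps$ and $h_j>\eps/32$, at every level we have
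\begin{equation}\label{eq:ratio}
\frac{h_j+\tau}{\eps\tau}\lesssim\frac{h_j}{\eps^2}.
\end{equation}
As $p_{Q^-}$ is $0$ or $1$, it follows that $\|p_Q-p_{Q^-}\|_Q\lesssim h_j^2/\eps^2$. This bound is trivially true for the other roots. The $O(h_j^{2-d})$ roots therefore contribute $O(\eps^{-4}h_j^{6-d})$ to $E_j$.

It remains to treat $T\in\T_j$ strictly below a root that meets $\partial P$. Write
\[
A_T\bar A_T-A_{T^-}\bar A_{T^-}=(A_T-A_{T^-})\bar A_T+A_{T^-}(\bar A_T-\bar A_{T^-}).
\]
If this is not zero, then by Lemma~\ref{lem:graph}(ii) one of $\|A\|_T,\|\bar A\|_T$ is at most $18h_j$. By \eqref{eq:thick} both are then $O(h_j+\tau)$, and by Lemma~\ref{lem:graph}(i) so are $\|\bar A_T\|_T$ and $\|A_{T^-}\|_T$. With \eqref{eq:ratio} we obtain
\[
\|p_T-p_{T^-}\|_T^2\lesssim\frac{h_j^2}{\eps^4}\sum_{v\in V}\|A^v_T-A^v_{T^-}\|_T^2 .
\]
The right-hand side does not depend on the root. By Lemma~\ref{lem:graph}(iii), its sum over $\T_j$ is $O(\eps^{-4}h_j^{6-d})$. Thus $E_j\lesssim\omega_j^2$, and Theorem~\ref{thm:upper} is proved. \qed

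\section{Limits of arbitrary feature maps}\label{sec:lower}

We turn to the converse, which applies to all kernels.

\begin{theorem}\label{thm:lower}
Let $\phi$ be any feature map.
\begin{enumerate}
\item Some body $P$, cut from $B$ by at most two halfspaces, has $\gamma(\phi,P)\lesssim\eps^{\kappa_d/2}$.
\item If $d\ge3$, some convex body $P$ has $\gamma(\phi,P)\le\bigl(C\eps\ln^2(1/\eps)\bigr)^{(d-2)/2}$, where $C$ is an absolute constant.
\end{enumerate}
\end{theorem}

\begin{corollary}
For $d\ne6$ we have $\gamma_d^*(\eps)=\Theta(\eps^{\kappa_d/2})$, and $\eps^2/\log(1/\eps)\lesssim\gamma_6^*(\eps)\lesssim\eps^2$.
\end{corollary}

The second item is meant for growing $d$. It nearly matches the margin $(\eps/7)^{d/2}$ obtained from the indicators of the Voronoi cells of an $(\eps/3)$-net of $B$.

Call a distribution on the labeled points of $P$ \emph{balanced} if $\E y=0$, and call $\|\E y\phi(x)\|$ its \emph{correlation}. For such a distribution,
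\begin{equation}\label{eq:dual}
\E\, y(w\cdot\phi(x)+b)\le\|w\|\,\|\E y\phi(x)\|,
\end{equation}
so the margin is at most the correlation. Our distributions come from small configurations that polynomials cannot separate.

\begin{definition}
Let $K\subseteq\R^k$ be closed and convex. A \emph{witness} for $K$, of \emph{order} $m\ge1$ and \emph{radius} $r$, is a finitely supported signed measure $\mu$ of total variation $1$ such that:
\begin{enumerate}
\item all atoms are within distance $r$ of the origin;
\item $\int p\,d\mu=0$ for every polynomial $p$ of degree less than $m$;
\item $K$ contains the $\eps$-ball about each atom of positive mass, and is at distance at least $2\eps$ from each atom of negative mass.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:avg}
Let $1\le k<d$, and let $K\subseteq\R^k$ have a witness of order $m$ and radius $r\le1/4$. For every feature map $\phi$ there is a rigid motion $g$ such that $P=B\cap g(K\times\R^{d-k})$ is a convex body carrying a finitely supported balanced distribution whose squared correlation is
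\begin{enumerate}
\item[(a)] $O\bigl(r^{\min\{2m,\,d-k\}}\bigr)$;
\item[(b)] at most $2^d(35r)^{d-k}$, if $k\ge2$ and $m\ge d$.
\end{enumerate}
\end{lemma}

The lemma is proved in Appendix~\ref{app}. We apply it to three witnesses.

\paragraph{Proof of Theorem~\ref{thm:lower}.}
A half-ball carries a balanced distribution on two points, whose correlation is at most $1$. If the radius of a witness below exceeds $1/4$, the corresponding bound in the theorem exceeds $1$, for a suitable constant. So we may assume that the radius is at most $1/4$.

\paragraph{A slab.}
Take $k=1$, $K=[-\eps,\eps]$ and $\mu=\frac12\delta_0-\frac14\delta_{3\eps}-\frac14\delta_{-3\eps}$. This witness has order $2$ and radius $3\eps$. Lemma~\ref{lem:avg}(a) gives squared correlation $O(\eps^{\min\{4,d-1\}})$, which proves the first item for $d\le6$.

\paragraph{A wedge.}
\citet{Sherstov} proved that the conjunction of two majorities, on disjoint sets of $q$ bits, is not the sign of any real polynomial of degree less than $c\log q$, where $c>0$ is absolute. Given $m$, take an odd $q=2^{O(m)}$ with $c\log q\ge m$. Label the grid $\{\pm1,\pm3,\dots,\pm q\}^2$ by $y(z)=1$ on the positive quadrant and $y(z)=-1$ elsewhere. No polynomial of degree less than $m$ has these signs, since we could substitute the two sums of $\pm1$ bits into it.

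By Gordan's theorem of the alternative, there is a probability vector $(\pi_z)$ on the grid such that $\sum_z\pi_zy(z)\delta_z$ annihilates all such polynomials. Dilate this measure by $2\eps$. The result is a witness for $K=[0,\infty)^2$ of order $m$ and radius $C_0^m\eps$, with $C_0$ absolute. Taking $m=d$ in Lemma~\ref{lem:avg}(a) gives squared correlation $O(\eps^{d-2})$. This completes the first item.

\paragraph{A body with many facets.}
Let $\ell=\ln(1/\eps)$. By enlarging $C$ we may assume $\ell\ge2$. Put
\[
k=2+\lfloor(d-2)/\ell\rfloor,\qquad \delta=\frac k{22d},
\]
so that $2\le k<d$ and $k\ge d/\ell$. Let $Z$ be a maximal $\delta$-separated subset of the unit sphere of $\R^k$. A cap of Euclidean radius $\delta\le1$ occupies at most a $\delta^{k-1}$ fraction of the sphere, so $|Z|\ge(22d/k)^{k-1}$.

On the sphere, every polynomial of degree less than $d$ can be written as $p_0+z_kp_1$, where $p_0,p_1$ have degree less than $d$ and involve only $z_1,\dots,z_{k-1}$. These functions span a space of dimension at most
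\[
2\binom{d+k-2}{k-1}\le\Bigl(\frac{8\e d}k\Bigr)^{k-1}<|Z|.
\]
Hence some signed measure on $Z$ of total variation $1$ annihilates them. Dilate it by $r=6\eps/\delta^2\le3000\ell^2\eps$. Distinct points of $Z$ have inner product at most $1-\delta^2/2$, so each atom is now at distance at least $r\delta^2/2=3\eps$ from the convex hull of the others. We thus have a witness of order $d$ and radius $r$ for the closed $\eps$-neighborhood of the convex hull of the positive atoms.

Since $35r\ge\eps$, we have $(35r)^{2-k}\le\eps^{2-k}\le\e^{d-2}$. Also $2^d\le8^{d-2}$. Lemma~\ref{lem:avg}(b) therefore bounds the squared correlation by $(280\,\e\,r)^{d-2}$, which proves the second item. \qed

\section{Minimizing the number of features}\label{sec:dim}

By Theorem~\ref{thm:lower}, $1/\gamma^2$ is polynomially larger than $\eps^{-(d-1)/2}$ for every feature map. The number of features need not be.

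\begin{theorem}\label{thm:dim}
There is an absolute constant $C$ such that, for all $d\ge2$ and $0<\eps\le1/2$,
\[
(2\eps)^{-(d-1)/2}-1\le N^*_d(\eps)\le(C/\eps)^{(d-1)/2}.
\]
\end{theorem}

\begin{proof}
The lower bound is the standard shattering argument. The unit sphere has a $\sqrt{2\eps}$-separated subset $Y$ with at least $(2\eps)^{-(d-1)/2}$ points. For $I\subseteq Y$, let $P$ be the convex hull of $I\cup\frac12B$. Each $z\in Y\setminus I$ is negative, because $z\cdot x\le1-\eps$ on $P$. So halfspaces shatter the image of $Y$ in $\R^N$, and $|Y|\le N+1$.

For the upper bound put $\eta=\sqrt{\eps/2}\le1/2$. Let $Z$ be a subset of the sphere of radius $2$ that comes within $\eta$ of each of its points, with $N=|Z|\le(C/\eps)^{(d-1)/2}$. Define
\[
\phi(x)=N^{-1/2}\bigl(\e^{-\lambda|x-z|^2}\bigr)_{z\in Z},\qquad \lambda=\frac2\eps\ln(3N).
\]
Given $P$, let $r_z=\dist(z,P)$. The function
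\[
F(x)=\sum_{z\in Z}\e^{\lambda(r_z^2-|x-z|^2)}
\]
is linear in $\phi(x)$. On $P$ each term is at most $1$, so $F\le N$.

Let $x$ be negative, let $x'$ be the point of $P$ nearest to it, and put $u=(x-x')/|x-x'|$. The ray from $x$ in direction $u$ reaches the sphere after a distance of at least $1$. Take $z\in Z$ within $\eta$ of the point where it does so. Then $a=u\cdot(z-x)\ge1/2$ and $|z-x|^2\le a^2+\eta^2$. Since $u$ is an outer normal of $P$ at $x'$, we have $r_z\ge u\cdot(z-x')\ge a+\eps$. Hence
\[
r_z^2-|x-z|^2\ge2a\eps-\eta^2\ge\eps/2,
\]
and $F(x)\ge3N$. The function $2N-F$ has the required signs.
\end{proof}

The weights in this construction can be exponentially large in $1/\eps$, so the saving in dimension comes at a cost in numerical precision.

\section{Learning algorithms}\label{sec:learning}

The sparsity of $\Phi$ turns Theorem~\ref{thm:upper} into a fast learner. Theorem~\ref{thm:lower} shows that no kernel reaches a small hinge loss with weights of substantially smaller norm.

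\begin{theorem}\label{thm:learn}
\leavevmode
\begin{enumerate}
\item On any sequence of $n$ labeled points of a convex body, the Perceptron with features $\Phi$ uses $O(n\log(1/\eps))$ arithmetic and dictionary operations and makes $O(\Lambda^2)$ mistakes. This is $O(\eps^{-\kappa_d})$ for $d\ne6$. On an i.i.d.\ sample, a uniformly random one of its $n$ iterates has expected error $O(\Lambda^2/n)$.
\item For every feature map $\phi$, there is a distribution on the labeled points of a body cut out by at most two halfspaces such that all $w,b$ satisfy
\[
\E\max\bigl\{0,\,1-y(w\cdot\phi(x)+b)\bigr\}\ge1-O\bigl(\eps^{\kappa_d/2}\|w\|\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The mistake bound is the theorem of \citet{Novikoff} applied to the vector of Theorem~\ref{thm:upper}. Only non-zero weights need be stored. On an i.i.d.\ sample, the expected errors of the iterates sum to the expected number of mistakes. The second item is \eqref{eq:dual} for the distributions constructed in Section~\ref{sec:lower}.
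\end{proof}

The second item concerns the norm. It is not a lower bound on sample size: by Theorem~\ref{thm:dim} and the VC bound, linear programming reaches any fixed error with $O(\eps^{-(d-1)/2})$ examples.

\paragraph{The Gaussian kernel.}
Let $\phi_\sigma$ be the feature map of the kernel $\exp(-|x-x'|^2/(2\sigma^2))$. Since $\kappa_d\le d-1$, the next theorem shows that its margin is polynomially worse than that of $\Phi$ in every dimension.

\begin{theorem}\label{thm:rbf}
Let $P=\{x\in B:x_1\ge0,\ x_2\ge0\}$ and $0<\eta<1$. There is a constant $C_{d,\eta}$ such that $\gamma(\phi_\sigma,P)\le C_{d,\eta}\,\eps^{(1-\eta)d/2}$ for every $\sigma>0$.
\end{theorem}

\begin{proof}
Suppose that $\sigma\le\eps^{1-\eta}$. Fix, independently of $\eps$, one ball of positive points and one of negative points, and mix their uniform distributions equally. The density is $O(1)$ and the kernel has integral $O(\sigma^d)$, so the squared correlation is $O(\sigma^d)$.

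Suppose now that $\sigma>\eps^{1-\eta}$. Place the wedge witness $\mu$ of order $m=\lceil d/(2\eta)\rceil$ in the $(x_1,x_2)$-plane. We may assume that its radius $r=C_0^m\eps$ is at most $1$, since otherwise the claim is trivial. It defines a balanced distribution whose squared correlation is $\E|\hat\mu(\xi)|^2$, with $\xi\sim N(0,\sigma^{-2}I_2)$. By \eqref{eq:muhat} below, this is at most $\E(r|\xi|)^{2m}\le C_m(\eps/\sigma)^{2m}\le C_m\eps^d$, where $C_m$ depends only on $m$.
\end{proof}

\section{Discussion and future work}

We determined the best margin and the least dimension with which convex bodies can be linearized. In worst-case margin, a sparse barycentric map is within a factor depending only on $d$ of every kernel, apart from a logarithm when $d=6$. The constants in Theorem~\ref{thm:upper} grow quickly with $d$, and we have not evaluated the map empirically.

The exact order of the margin for $d=6$ remains open. Moreover, our two optimal maps are very different. We do not know whether $\eps^{-(d-1)/2-o(1)}$ features are compatible, in every dimension, with a margin polynomial in $\eps$, or with polylogarithmic sparsity.

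\begin{thebibliography}{99}

\bibitem[Beck(1987)]{Beck}
J.~Beck. Irregularities of distribution. I. \emph{Acta Mathematica} 159, 1987.

\bibitem[Ben-David et~al.(2002)]{BES}
S.~Ben-David, N.~Eiron, H.~U. Simon. Limitations of learning via embeddings in Euclidean half spaces. \emph{Journal of Machine Learning Research} 3, 2002.

\bibitem[Bun and Juvekar(2026)]{BJ}
M.~Bun, M.~Juvekar. UPP$^{\mathrm{cc}}$ is not closed under intersection. arXiv:2610.37634, 2026.

\bibitem[Daniely et~al.(2014)]{DLS}
A.~Daniely, N.~Linial, S.~Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. \emph{COLT}, 2014.

\bibitem[Donoho(1999)]{Donoho}
D.~L. Donoho. Wedgelets: nearly minimax estimation of edges. \emph{Annals of Statistics} 27, 1999.

\bibitem[Dudley(1974)]{Dudley}
R.~M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{Journal of Approximation Theory} 10, 1974.

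\bibitem[Freudenthal(1942)]{Freudenthal}
H.~Freudenthal. Simplizialzerlegungen von beschr\"ankter Flachheit. \emph{Annals of Mathematics} 43, 1942.

\bibitem[Gottlieb et~al.(2018)]{GKKN}
L.-A. Gottlieb, E.~Kaufman, A.~Kontorovich, G.~Nivasch. Learning convex polytopes with margin. \emph{NeurIPS}, 2018.

\bibitem[Gottlieb et~al.(2020)]{GKKNP}
L.-A. Gottlieb, E.~Kaufman, A.~Kontorovich, G.~Nivasch, O.~Pele. Nested barycentric coordinate system as an explicit feature map. arXiv:2002.01999, 2020. Later versions in \emph{AISTATS}, 2021, and \emph{Machine Learning}, 2024.

\bibitem[Grauman and Darrell(2007)]{GD}
K.~Grauman, T.~Darrell. The pyramid match kernel: efficient learning with sets of features. \emph{Journal of Machine Learning Research} 8, 2007.

\bibitem[Hatami et~al.(2020)]{HHL}
H.~Hatami, K.~Hosseini, S.~Lovett. Sign rank vs discrepancy. \emph{CCC}, 2020.

\bibitem[Klivans and Servedio(2008)]{KS}
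A.~R. Klivans, R.~A. Servedio. Learning intersections of halfspaces with a margin. \emph{Journal of Computer and System Sciences} 74, 2008.

\bibitem[Linial et~al.(2007)]{LMSS}
N.~Linial, S.~Mendelson, G.~Schechtman, A.~Shraibman. Complexity measures of sign matrices. \emph{Combinatorica} 27, 2007.

\bibitem[Minsky and Papert(1969)]{MP}
M.~Minsky, S.~Papert. \emph{Perceptrons}. MIT Press, 1969.

\bibitem[Novikoff(1962)]{Novikoff}
A.~B.~J. Novikoff. On convergence proofs on perceptrons. \emph{Symposium on the Mathematical Theory of Automata}, 1962.

\bibitem[Patel and Vempala(2026)]{PV}
S.~Patel, S.~Vempala. Tight bounds for learning polyhedra with a margin. arXiv:2604.14614, 2026.

\bibitem[Sherstov(2013)]{Sherstov}
A.~A. Sherstov. The intersection of two halfspaces has high threshold degree. \emph{SIAM Journal on Computing} 42, 2013.

\bibitem[Yserentant(1986)]{Yserentant}
H.~Yserentant. On the multi-level splitting of finite element spaces. \emph{Numerische Mathematik} 49, 1986.

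\end{thebibliography}

\appendix

\section{Averaging over rigid motions}\label{app}

Here we prove Lemma~\ref{lem:avg}. Put $n=d-k$, and write points of $\R^d$ as $(z',z'')\in\R^k\times\R^n$. Let $\mu$ be the witness, let $\chi$ be the uniform probability measure on the ball of radius $1/4$ about the origin of $\R^n$, and let $\nu=\mu\times\chi$. We use the convention $\hat\nu(\xi)=\int\e^{-i\xi\cdot z}d\nu(z)$.

\paragraph{General bound.}
Since $\phi$ need not be measurable, we first round. Let $x\mapsto[x]$ be a Borel map from $B$ to a finite subset of $B$ that moves each point by at most $\eps$. Set $\psi(x)=\phi([x])$ on $B$, and $\psi=0$ elsewhere. Then $\psi$ is measurable, takes values in a finite-dimensional space, and satisfies $\int\|\psi\|^2\le\vol(B)$.

Let $g(z)=t+Uz$, where $|t|\le1/2$ and $U$ is orthogonal. Then $g$ maps the support of $\nu$ into the interior of $B$. The measure $\mu$ has total mass zero, so it has a positive atom, and $P=B\cap g(K\times\R^n)$ has non-empty interior. Draw $z$ from $|\nu|$, let $y$ be the sign of $\mu$ at $z'$, and let $x=[g(z)]$. By the third property of a witness, $x$ is a labeled point of $P$ with label $y$. This distribution is balanced and finitely supported. Its correlation is $\|F_U(t)\|$, where
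\[
F_U(t)=\int\psi(t+Uz)\,d\nu(z),\qquad \hat F_U(\xi)=\hat\psi(\xi)\,\overline{\hat\nu(U^\top\xi)} .
\]
Let $\theta$ be uniform on the unit sphere, and put $M=\sup_{\rho>0}\E_\theta|\hat\nu(\rho\theta)|^2$. For a Haar-random $U$, Plancherel's theorem gives
\[
\E_U\int_{\R^d}\|F_U(t)\|^2dt=(2\pi)^{-d}\int\|\hat\psi(\xi)\|^2\,\E_U|\hat\nu(U^\top\xi)|^2\,d\xi\le M\vol(B).
\]
Restricting to $|t|\le1/2$, we find a motion $g$ with squared correlation at most $2^dM$. It remains to bound $M$, using $\hat\nu(\xi)=\hat\mu(\xi')\hat\chi(\xi'')$.

\paragraph{Low frequencies.}
The witness annihilates the Taylor polynomial of $z'\mapsto\e^{-i\xi'\cdot z'}$ of degree $m-1$. Hence
\begin{equation}\label{eq:muhat}
|\hat\mu(\xi')|\le\min\bigl\{1,\ (r|\xi'|)^m/m!\bigr\}.
\end{equation}

\paragraph{High frequencies.}
Let $I(\rho)=\E_\theta|\hat\chi(\rho\theta'')|^2\le1$. On the unit ball $B^n$ of $\R^n$, the vector $\theta''$ has density
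\[
\frac{\Gamma(d/2)}{\pi^{n/2}\,\Gamma(k/2)}\,(1-|z|^2)^{(k-2)/2}.
\]
For $k\ge2$ this is at most $d^{n/2}$, because $\Gamma(s+\frac12)\le\sqrt s\,\Gamma(s)$. By Plancherel's theorem and the bound $\vol(B^n)\ge(2/\sqrt n)^n$,
\[
\int_{\R^n}|\hat\chi(\rho z)|^2dz=\frac{(8\pi/\rho)^n}{\vol(B^n)}\le\Bigl(\frac{4\pi\sqrt n}\rho\Bigr)^n .
\]
So $I(\rho)\le(4\pi d/\rho)^n$ when $k\ge2$. When $k=1$, the density is $O(1)$ on $|z|\le1/2$, and the same argument applies there. On $|z|>1/2$ we use the standard decay $|\hat\chi(\xi)|\lesssim(1+|\xi|)^{-(n+1)/2}$ of the Fourier transform of a ball. Thus $I(\rho)\lesssim\min\{1,\rho^{-n}\}$ for every $k$.

\paragraph{Combining the estimates.}
Let $s=\min\{2m,n\}$. By \eqref{eq:muhat}, $|\hat\mu(\rho\theta')|^2\le(r\rho)^s$, while $I(\rho)\lesssim\rho^{-s}$. Hence $M\lesssim r^s$, which proves (a).

If $k\ge2$ and $m\ge d$, then $\mu$ also has order $d$. From \eqref{eq:muhat} and $d!\ge(d/\e)^d$ we get
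\[
|\hat\mu(\rho\theta')|^2\le\min\bigl\{1,(\e r\rho/d)^{2d}\bigr\}\le(\e r\rho/d)^n .
\]
Multiplying by $I(\rho)\le(4\pi d/\rho)^n$ gives $M\le(4\pi\e r)^n\le(35r)^n$, which proves (b). \qed

\end{document}
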